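# NEARLY TIGHT BOUNDS ON THE COST OF AVOIDING THE BARRIER DIAGONAL IN DETERMINISTIC MATRIX-FREE QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active-set methods are sometimes preferred to interior-point methods because their linear systems contain no widely spread barrier diagonal. We determine the worst-case price of restricting this diagonal, for deterministic methods and strictly convex bound-constrained quadratic programs. A method sees the $n\times n$ Hessian $H$, whose spectrum lies in $[1,\kappa]$, only through products and exact solves with matrices $H+D$, where $D$ is diagonal. The entries of each $D$ must lie in $K$ bands whose endpoint ratios have product at most $\Gamma$. The zeros and infinities of an active-set solve count as one band. For $\kappa\ge n\Gamma$, the number of products and solves needed is

$$\min\Big\{n,\ \sqrt n\,\big(\kappa/(n\Gamma)\big)^{1/(4K-2)}\Big\}$$

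up to logarithmic factors. The lower bound holds for Hessians with two distinct eigenvalues and for constant relative accuracy. The upper bound is attained by a regularized barrier method that treats a small set of variables exactly.

**Key words.** quadratic programming, active-set methods, interior-point methods, augmented Lagrangian, oracle complexity

**AMS subject classifications.** 65K05, 68Q17, 90C20, 90C51, 90C60

## 1. Introduction.

Many algorithms for large quadratic programs (QPs) solve linear systems that differ only in a diagonal term. An active-set method frees or fixes each variable, which amounts to adding $0$ or $\infty$ to the diagonal of the Hessian. Splitting and augmented Lagrangian methods with scalar penalties add one or two finite values. An interior-point method adds the Hessian of a barrier, whose entries range over many orders of magnitude [5].

This difference motivates the two-phase method QPFIL of Friedlander and Leyffer [6]. Their method alternates gradient projection with equality-constrained solves, and it is intended for matrix-free use. They regard the ill-conditioning caused by the barrier as artificial, and in their experiments QPFIL usually needs fewer major iterations than two interior-point codes. Their finite-termination result [6, Corollary 4.3] does not bound the amount of work. Could a better method built from the same two operations match the worst-case bound of interior-point methods? If not, how much of the barrier diagonal has to be restored?

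We answer both questions for deterministic methods in an oracle model. A diagonal is measured by the number of clusters that its entries form and by the total width of these clusters. We prove upper and lower bounds that have the same exponents in the dimension, the condition number, and the width, for every number of clusters.

### 1.1. The quadratic program.

We consider

$$\text{(BQP)}\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\quad \varphi(x)=c^Tx+\tfrac12x^THx\quad\text{subject to}\quad x\ge0,$$

where $n\ge2$ and $H$ is symmetric with $I\preceq H\preceq\kappa I$. The solution is denoted by $x^*$. A method is given $n$, $\kappa$, and $c$. It learns about $H$ only through the following queries, and all other computation is exact and free.

DEFINITION 1.1 (query). *A query consists of a diagonal matrix $D$ with entries $D_i\in[0,\infty]$ and a vector $r$. It returns $w$ and $Hw$, where $w$ is the unique solution of*

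$$[Hw]_i+D_iw_i=r_i\quad\text{if }D_i<\infty,\qquad w_i=r_i\quad\text{if }D_i=\infty. \tag{1.1}$$

If every $D_i=\infty$, the query is a product with $H$. If every $D_i\in\{0,\infty\}$, it solves the Karush–Kuhn–Tucker (KKT) system of an active set, with any right-hand side.

DEFINITION 1.2 (bands). *A band is either an interval $[\sigma,\gamma\sigma]$ with $\sigma>0$ and $\gamma\ge1$, which has ratio $\gamma$, or the pair $\{0,\infty\}$, which has ratio $1$. A $(K,\Gamma)$-method is a deterministic method in which the entries of each $D$ lie in at most $K$ bands whose ratios have product at most $\Gamma$. The bands may be chosen anew for every query.*

Let $N(n,\kappa,K,\Gamma)$ be the least number of queries with which some $(K,\Gamma)$-method finds, for $c=-(1,\dots,1)^T$ and every admissible $H$, a point $x\ge0$ with $\varphi(x)\le\frac12\varphi(x^*)$. Such a point halves the optimality gap of the origin. Throughout the paper we assume that $K\ge1$, $\Gamma\ge1$, and $\kappa\ge n\Gamma$, and we set

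$$\Lambda:=\min\Big\{n,\ \big(\kappa/(n\Gamma)\big)^{1/(2K-1)}\Big\}\ \ge1. \tag{1.2}$$

THEOREM 1.3 (cost of a restricted diagonal). *There is an absolute constant $C$ such that, whenever $\kappa\ge n\Gamma$,*

$$\Big\lfloor\frac{\sqrt{n\Lambda}}{C\log^2\kappa}\Big\rfloor\ \le\ N(n,\kappa,K,\Gamma)\ \le\ C\sqrt{n\Lambda}\,\log^2\kappa .$$

The upper bound extends to every $c$ and to high accuracy (Theorem 3.5). Table 1.1 lists some special cases.

TABLE 1.1. *Worst-case number of queries for $\kappa\ge n\Gamma$, up to logarithmic factors. Each count is capped at $n$.*

| Diagonal permitted in a query | $(K,\Gamma)$ | Queries |
|---|---|---|
| active-set, or a multiple of $I$ | $(1,1)$ | $\kappa^{1/2}$ |
| two distinct values | $(2,1)$ | $n^{1/3}\kappa^{1/6}$ |
| three distinct values | $(3,1)$ | $n^{2/5}\kappa^{1/10}$ |
| active-set, or $\operatorname{cond}(D)\le\Gamma$ | $(1,\Gamma)$ | $(\kappa/\Gamma)^{1/2}$ |

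Suppose, for example, that $\kappa$ is a fixed power of $n$ with exponent greater than one. With a single band, the interior-point count $\sqrt n\operatorname{polylog}n$ is attainable if and only if $\Gamma\ge\kappa/(n\operatorname{polylog}n)$. With $\Gamma=1$, it is attainable if and only if $K=\Omega(\log n/\log\log n)$.

*Notation.* The 2-norm is $\|\cdot\|$, the vector of ones is $e$, and the $i$th unit vector is $e_i$. Vector inequalities, reciprocals, and positive parts $(\cdot)_+$ are taken componentwise. Logarithms are to base 2, and constants in $O(\cdot)$ are absolute.

### 1.2. Related work.

Accelerated gradient projection needs about $\sqrt\kappa$ products [14], and barrier methods need about $\sqrt n$ unrestricted solves [15]. Lee and Sidford [9] likewise measure linear programming algorithms by their number of diagonally weighted solves. Pereira and Goulart [17] compare the penalties of splitting methods with the weights of interior-point methods. We know of no published bound that depends on the number or the width of the bands.

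Resisting oracles and lower bounds for products go back to Nemirovsky and Yudin [13]. Bounds that also cover randomized methods appear in [2, 4, 20]. The hard problems in those papers are unconstrained, and one query with $D=0$ solves them. Lower bounds for active-set methods, such as [1, 16], concern a prescribed way of moving from one active set to the next. Our model leaves that choice open. It includes QPFIL and the method of Moré and Toraldo [12] when they access $H$ only through products and solves.

Our outer iteration is Rockafellar's proximal method of multipliers [19] applied to a barrier problem, a combination also used in [7, 18]. The inner iteration is based on Peaceman–Rachford splitting [10]. Treating separately the few variables that move far recalls Karmarkar's partial updating [8]. We add a ratio test and a truncated error function that bounds the number of such variables. The lower bound uses a reweighting lemma of Cohen et al. [3], and it freezes coordinates that approach a bound, as is done in discrepancy theory [11].

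## 2. An algorithm with $K$ bands.

If $\Lambda>n/4$, then $n\le2\sqrt{n\Lambda}$ products determine $H$ and hence $x^*$. In sections 2 and 3 we therefore assume that $\Lambda\le n/4$. The case $c=0$ is trivial, so we scale $c$ to have $\|c\|=\sqrt n$. Define

$$\lambda=\sqrt{n/\Lambda},\qquad a=\tfrac12(\lambda+1),\qquad b=\kappa/\lambda,\qquad H_0=H-\tfrac12I .$$

Then $\lambda\ge2$, $a\le\lambda\le b$, and $b=\lambda\Gamma\Lambda^{2K}$. The algorithm takes about $\lambda$ outer iterations, at an average cost of about $\Lambda$ queries each.

### 2.1. The outer iteration.

For $p=(x,y)$ with $x>0$, a barrier parameter $\mu>0$, and a linear term $\bar c$, let

$$G_\mu(p)=\big(\tfrac12x+y-\mu/x,\ \ H_0^{-1}(y-\bar c)-x\big).$$

A zero of $G_\mu$ satisfies $Hx+\bar c=\mu/x$. Let $W=\operatorname{diag}(\frac12I,\frac1\kappa I)$, and write $|p|^2=p^TWp$ and $|p|_*^2=p^TW^{-1}p$. From the previous iterate $p^-=(x^-,y^-)$, an outer iteration approximately solves

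$$F(p):=\lambda W(p-p^-)+G_\mu(p)=0. \tag{2.1}$$

Algorithm 1 first increases $\mu$ with $\bar c=e$, for which a starting point is known. It then decreases $\mu$ with $\bar c=c$.

> **Algorithm 1: Outer iteration.**
>
> **Input:** $\epsilon\in(0,1)$. **Output:** the component $x$ of $p$.
>
> Set $\mu\leftarrow1/(2\kappa n)$, $p\leftarrow(\mu e,e)$, $v\leftarrow0$, $\bar c\leftarrow e$.
>
> 1. **while** $\mu<16\kappa n$: multiply $\mu$ by $1+1/(4\lambda)$ and take a step.
> 2. Set $\bar c\leftarrow c$.
> 3. **while** $\mu>\epsilon^2/166$: divide $\mu$ by $1+1/(4\lambda)$ and take a step.
>
> To take a step, obtain $\widehat p$ from Algorithm 2 with $p^-=p$ and $v^-=v$. Then set $v\leftarrow\widehat p-p$ and $p\leftarrow\widehat p$.

### 2.2. The subproblem and its diagonal.

For $\xi>0$ define

$$y_i(\xi)=\mu/\xi-a\xi+\tfrac12\lambda x_i^-,\qquad u_i(\xi)=\xi-\big(y_i(\xi)-y_i^-\big)/b .$$

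Apply these functions componentwise to $x>0$, and write $y=y(x)$ and $u=u(x)$. Then

$$F(x,y)=\big(0,\ H_0^{-1}(y-\bar c)-u\big), \tag{2.2}$$

so (2.1) reduces to $y=H_0u+\bar c$. The function $u_i$ increases, $y_i$ decreases, and the curve $(u_i,y_i)$ has absolute slope

$$\omega_i(\xi):=-\frac{y_i'(\xi)}{u_i'(\xi)}=\Big(\frac1{\mu/\xi^2+a}+\frac1b\Big)^{-1}\in[\lambda/4,\ b]. \tag{2.3}$$

Let $\delta(\xi,\xi')=(\xi-\xi')^2/(\xi\xi')$, and let $(\bar x,\bar y)=p^-+v^-$ be the extrapolated iterate. We start from a minimizer $x_i^0>0$ of

$$\chi_i(\xi)=\mu\,\delta(\xi,x_i^-)+a(\xi-\bar x_i)^2+\big(y_i(\xi)-\bar y_i\big)^2/b .$$

Let $\sigma_j=\lambda\Lambda^{2j-1}$. The $K$ bands are the points $\sigma_1,\dots,\sigma_{K-1}$ and the interval $[\sigma_K,\Gamma\sigma_K]$. Because $b=\lambda\Gamma\Lambda^{2K}$, every number in $[\lambda,b]$ is within a factor $\Lambda$ of a band. By (2.3), we can choose $D_i$ in a band so that $m_i:=D_i+\frac12$ satisfies

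$$1/\Theta\le m_i/\omega_i(x_i^0)\le\Theta,\qquad\text{where }\Theta:=5\Lambda. \tag{2.4}$$

With $M=\operatorname{diag}(m_i)$ we have $I\preceq M\preceq\kappa I$ and $H_0+M=H+D$.

### 2.3. The inner iteration.

The variable $s_i=m_i^{1/2}u_i-m_i^{-1/2}y_i$ increases from $-\infty$ to $\infty$ as $\xi$ runs through $(0,\infty)$. Hence each $s\in\mathbb R^n$ determines $x$, $u$, and $y$. Let $s^0$ correspond to $x^0$. The Peaceman–Rachford map is

$$\mathcal T(s)=s+2M^{1/2}(\widetilde u-u),\qquad \widetilde u=(H+D)^{-1}(Mu+y-\bar c).$$

Set $R=\sqrt{\Theta\mu}$ and $B_i=[s_i^0-R,\ s_i^0+R]$. When a variable reaches the boundary of $B_i$, it joins a set $\mathcal J$, and its equation is solved exactly from then on.

> **Algorithm 2: Inner iteration.**
>
> **Inputs:** $p^-,v^-,\mu,\bar c$. **Output:** $\widehat p$.
>
> Compute $x^0$ and $D$. Set $s\leftarrow s^0$ and $\mathcal J\leftarrow\{i\mid\delta(x_i^0,x_i^-)>1\}$.
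>
> **repeat**
> 1. Query $(H+D)^{-1}e_i$ for each new index $i\in\mathcal J$.
> 2. Change $s_{\mathcal J}$ so that $s_{\mathcal J}=\mathcal T(s)_{\mathcal J}$, and evaluate $\mathcal T(s)$.
> 3. **if** $\|\mathcal T(s)-s\|\le\sqrt\mu/(2\kappa)$ **then return** the pair $(x,y)$ determined by $s$.
> 4. Set $s\leftarrow s+\alpha(\mathcal T(s)-s)$, with the largest $\alpha\in[0,1]$ that keeps $s_i\in B_i$ for all $i\notin\mathcal J$.
> 5. Add to $\mathcal J$ each $i$ for which $s_i$ is an endpoint of $B_i$.

Step 2 costs one query. Indeed, changing $s_{\mathcal J}$ changes $Mu+y$ only on $\mathcal J$, and the corresponding columns of $(H+D)^{-1}$ are known.

## 3. Complexity of the algorithm.

### 3.1. Preliminaries.

Consider two points $\xi,\xi'$ on the $i$th curve, with coordinates $s_i,s_i'$, and let the prefix $\Delta$ denote differences between them. Define

$$d_i(s_i,s_i'):=|\Delta u_i|\,|\Delta y_i|=\mu\,\delta(\xi,\xi')+a(\xi-\xi')^2+(\Delta y_i)^2/b. \tag{3.1}$$

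LEMMA 3.1. *The map $\mathcal T$ is a strict contraction, and*

$$\|\mathcal T(s)-\mathcal T(s')\|^2\le\|s-s'\|^2-4\sum_id_i(s_i,s_i'). \tag{3.2}$$

*Its fixed point $s^*$ gives the solution of* (2.1). *The pair $(x,y)$ determined by any $s$ satisfies $|F(x,y)|_*\le2\kappa\|\mathcal T(s)-s\|$.*

*Proof.* Let $\bar s=M^{1/2}u+M^{-1/2}y$. The differences $\Delta u_i$ and $\Delta y_i$ have opposite signs, so the right-hand side of (3.2) equals $\|\Delta\bar s\|^2$. Moreover, $\mathcal T(s)$ is an affine function of $\bar s$ with matrix $2M^{1/2}(H_0+M)^{-1}M^{1/2}-I$. This symmetric matrix has its eigenvalues in $(-1,1)$, which proves (3.2) and the contraction property.

The definition of $\widetilde u$ gives

$$H_0^{-1}(y-\bar c)-u=\tfrac12\big(M^{-1/2}+H_0^{-1}M^{1/2}\big)\big(\mathcal T(s)-s\big).$$

The matrix on the right is nonsingular. The remaining claims follow from (2.2), $\|H_0^{-1}\|\le2$, and $I\preceq M\preceq\kappa I$. ∎

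In particular, the equation in step 2 of Algorithm 2 has a unique solution. The next lemma bounds $d_i$ from below when just one of its arguments is known to lie in $B_i$.

LEMMA 3.2. *If $s_i\in B_i$ and $s_i'\in\mathbb R$, then*

$$d_i(s_i,s_i')\ge\frac{|\Delta s_i|\min\{|\Delta s_i|,R\}}{20\Theta} \tag{3.3}$$

*and*

$$0\le(\Delta s_i)^2-\operatorname{dist}(s_i',B_i)^2\le80\Theta\,d_i(s_i,s_i'). \tag{3.4}$$

*Proof.* We drop the index $i$. Put $g=\mu/\xi^2+a\ge\omega$. From (2.3),

$$0\le\frac{d\,\omega^{-1/2}}{d\xi}=\frac{\omega^{1/2}\mu}{\xi^3g^2}\le\frac1{\sqrt\mu}\le\frac1{\sqrt\mu}\frac{du}{d\xi},\qquad \Big|\frac{d\,\omega^{1/2}}{d\xi}\Big|=\omega\,\frac{d\,\omega^{-1/2}}{d\xi}\le\frac1{\sqrt\mu}\Big|\frac{dy}{d\xi}\Big| .$$

Because $|\Delta s|=m^{1/2}|\Delta u|+m^{-1/2}|\Delta y|$, both $(m/\omega)^{1/2}$ and $(\omega/m)^{1/2}$ are Lipschitz functions of $s$ with constant $\mu^{-1/2}$. By (2.4), both are at most $3\sqrt\Theta$ within distance $2R$ of $s^0$.

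The derivatives of $m^{1/2}u$ and $-m^{-1/2}y$ with respect to $s$ are $m/(m+\omega)$ and $\omega/(m+\omega)$. They are positive everywhere, and at least $1/(10\Theta)$ within distance $2R$ of $s^0$. Hence $m^{1/2}|\Delta u|$ and $m^{-1/2}|\Delta y|$ are both at least $\min\{|\Delta s|,R\}/(10\Theta)$. One of them is at least $|\Delta s|/2$, and (3.3) follows.

Finally, $0\le|\Delta s|-\operatorname{dist}(s',B)\le2R$. The middle term of (3.4) therefore lies between $0$ and $|\Delta s|\min\{|\Delta s|,4R\}$, and (3.3) implies (3.4). ∎

### 3.2. Cost of the inner iterations.

Let $p=(x,y)$ be the exact solution of (2.1), and let $v=p-p^-$. We measure the difficulty of the subproblem by

$$Z:=\sum_i\delta(x_i,x_i^-)+\frac\lambda\mu\,|v-v^-|^2 .$$

LEMMA 3.3. *Algorithm* 2 *returns a point $\widehat p$ with $|F(\widehat p)|_*\le\sqrt\mu$ after $O\big(Z+\Lambda\log(\kappa(1+Z))\big)$ queries.*

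*Proof.* The residual bound follows from step 3 and Lemma 3.1.

We first examine the starting point. We have $\chi_i(x_i^0)\le\chi_i(x_i)$ and $\sum_i\chi_i(x_i)\le2\mu Z$. Thus the initial set $\mathcal J^0$ has at most $2Z$ elements. Because $\delta(\xi,\xi')=4\sinh^2(\frac12\ln(\xi/\xi'))$, the addition formula for $\sinh$ gives

$$\delta(x_i^0,x_i)\le2\delta(x_i^0,x_i^-)+2\delta(x_i^-,x_i)+\delta(x_i^0,x_i^-)\,\delta(x_i^-,x_i).$$

For $i\notin\mathcal J^0$, this inequality and (3.1) yield $d_i(s_i^0,s_i^*)\le2\chi_i(x_i^0)+3\chi_i(x_i)$. Hence

$$\sum_{i\notin\mathcal J^0}d_i(s_i^0,s_i^*)\le10\mu Z. \tag{3.5}$$

Define the truncated error

$$E=\sum_{i\notin\mathcal J}\Big[(s_i-s_i^*)^2-\operatorname{dist}(s_i^*,B_i)^2\Big].$$

By (3.4) and (3.5), each term is nonnegative and initially $E\le800\Theta\mu Z$. Step 2 does not change $E$, and step 5 cannot increase it. After step 2, apply (3.2) with $s'=s^*$. The squared errors indexed by $\mathcal J$ are the same on both sides and cancel. By convexity and (3.4), step 4 therefore replaces $E$ by at most

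$$E-4\alpha\sum_{i\notin\mathcal J}d_i(s_i,s_i^*)\le\Big(1-\frac\alpha{20\Theta}\Big)E. \tag{3.6}$$

We now count the indices added in step 5.

*Case* 1 ($|s_i^*-s_i^0|\ge R/2$). By (3.3), $d_i(s_i^0,s_i^*)\ge\mu/80$. By (3.5), there are at most $800Z$ such indices.

*Case* 2 ($|s_i^*-s_i^0|<R/2$). Adding $i$ removes from $E$ a term of size at least $R^2/4=\Theta\mu/4$. This happens at most $3200Z$ times.

Hence $|\mathcal J|=O(Z)$ throughout. Every pass with $\alpha<1$ enlarges $\mathcal J$, so there are $O(Z)$ such passes.

It remains to count the passes with $\alpha=1$. Let $\pi_i$ be the point of $B_i$ nearest to $s_i^*$. The $i$th term of $E$ is at least $(s_i-\pi_i)^2$. Applying this before and after the full step gives $\|\mathcal T(s)-s\|\le2\sqrt E$. The test in step 3 has failed, so $E>\mu/(16\kappa^2)$ at the start of the pass. By (3.6) and $\Theta\le5\kappa$, this occurs $O(\Theta\log(\kappa(1+Z)))$ times. ∎

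### 3.3. Cost of the outer iterations.

The next lemma shows that $Z$ is $O(\Lambda)$ on average.

LEMMA 3.4. *In a step of Algorithm* 1, *let $\mu^-$ be the previous barrier parameter, and set $\eta=|\widehat p-p^-|^2/\mu$ and $\eta^-=|v^-|^2/\mu^-$. Then*

$$(\lambda+\tfrac12)\eta+Z\le(\lambda+\tfrac14)\eta^-+13\Lambda. \tag{3.7}$$

*Proof.* Let $f^-=\lambda Wv^-+G_{\mu^-}(p^-)$, evaluated with the current $\bar c$. We claim that $|f^-|_*\le2\sqrt{\mu^-}$. In the first step, $f^-=(\frac12\mu^-e,-\mu^-e)$, so $|f^-|_*^2\le2\kappa n(\mu^-)^2=\mu^-$. In later steps, $f^-$ is the residual of the preceding step, which Lemma 3.3 bounds by $\sqrt{\mu^-}$, unless $\bar c$ has just changed. That change adds at most $\sqrt\kappa\,\|H_0^{-1}(e-c)\|\le4\sqrt{\kappa n}\le\sqrt{\mu^-}$. This proves the claim.

Write $\mu^-=(1+\theta)\mu$, so that $|\theta|\le1/(4\lambda)\le1/8$. Let $\rho_i=x_i/x_i^-$ and $\delta_i=\delta(x_i,x_i^-)$. Because $H_0^{-1}\succeq I/\kappa$,

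$$\big(G_\mu(p)-G_{\mu^-}(p^-)\big)^Tv\ge|v|^2+\mu\sum_i\big[\delta_i+\theta(\rho_i-1)\big]. \tag{3.8}$$

From $\rho_i\le\delta_i+2$ we obtain $|\rho_i-1|=\sqrt{\delta_i\rho_i}\le\delta_i+\sqrt{2\delta_i}$. Thus $|\theta(\rho_i-1)|\le\frac12\delta_i+2\theta^2$, and the sum in (3.8) is at least $\frac12\sum_i\delta_i-\Lambda/8$.

Subtract the definition of $f^-$ from (2.1), and take the inner product with $2v$. The result is

$$\lambda\big(|v|^2-|v^-|^2\big)+2|v|^2+\mu Z-\tfrac14\mu\Lambda\le2|f^-|_*|v|\le\tfrac12|v|^2+9\mu .$$

Therefore

$$(\lambda+\tfrac32)|v|^2+\mu Z\le\lambda|v^-|^2+10\Lambda\mu. \tag{3.9}$$

Inequality (3.8) with $\theta=0$ holds for any two points, so $G_\mu$ is monotone. It follows that $|\widehat p-p|\le|F(\widehat p)|_*/\lambda\le\sqrt\mu/\lambda$. By Young's inequality and $\lambda\ge2$,

$$(\lambda+\tfrac12)|\widehat p-p^-|^2\le(\lambda+\tfrac32)|v|^2+(\lambda+\tfrac12)(\lambda+\tfrac32)\frac\mu{\lambda^2}\le(\lambda+\tfrac32)|v|^2+3\mu .$$

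Combine this with (3.9), divide by $\mu$, and use $\lambda(1+\theta)\le\lambda+\frac14$. ∎

THEOREM 3.5 (upper bound). *Let $\kappa\ge n\Gamma$ and $\epsilon\in(0,1)$. There is a $(K,\Gamma)$-method that, for every instance of* (BQP), *finds $x\ge0$ with $\|x-x^*\|\le\epsilon\|c\|$ in*

$$O\big(\sqrt{n\Lambda}\,\log\kappa\,\log(\kappa/\epsilon)\big)$$

*queries.*

*Proof.* The case $\Lambda>n/4$ was settled in section 2. Otherwise, Algorithm 1 takes $t=O(\lambda\log(\kappa/\epsilon))$ steps. Initially $\eta^-=0$, so (3.7) gives $\eta\le52\Lambda$ at every step, and hence $Z=O(n)$. Summing (3.7) shows that the values of $Z$ total at most $13\Lambda t$. By Lemma 3.3, the number of queries is $O(t\Lambda\log\kappa)$. This is the stated bound, because $\lambda\Lambda=\sqrt{n\Lambda}$.

At the final iterate $p=(x,y)$,

$$|G_\mu(p)|_*\le\lambda\sqrt{52\Lambda\mu}+\sqrt\mu\le9\sqrt{n\mu}.$$

Let $p^*=(x^*,H_0x^*+c)$ and $z^*=Hx^*+c$. Because $x^*,z^*\ge0$ and $(z^*)^Tx^*=0$,

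$$G_\mu(p)^T(p-p^*)\ge|p-p^*|^2+(z^*-\mu/x)^T(x-x^*)\ge|p-p^*|^2-n\mu .$$

Thus $|p-p^*|^2\le|G_\mu(p)|_*^2+2n\mu\le83n\mu$, and $\|x-x^*\|^2\le166n\mu\le\epsilon^2\|c\|^2$. ∎

For $c=-e$ we have $\|x^*\|\le\sqrt n$ and $\|Hx^*+c\|\le2\kappa\sqrt n$, so the output satisfies $\varphi(x)-\varphi(x^*)\le3\kappa\epsilon n$. Also, $\varphi(x^*)\le\varphi(e/\kappa)\le-n/(2\kappa)$. The choice $\epsilon=1/(12\kappa^2)$ therefore proves the upper bound in Theorem 1.3.

## 4. The lower bound.

We construct two Hessians that give the same answers to a method's queries but have very different optimal values. Both have the form

$$H=P_{\mathcal L}+\kappa(I-P_{\mathcal L}), \tag{4.1}$$

where $P_{\mathcal L}$ is the orthogonal projector onto a subspace $\mathcal L$. In one, $\mathcal L$ contains a positive vector, and in the other, $\mathcal L^\perp$ does. The symbols introduced in sections 2 and 3 are reused here with new meanings.

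### 4.1. Preliminaries.

We use the following result [3, Lemma 1]. For every matrix $B$ with $d$ columns and every $\alpha>0$, there is a diagonal matrix $Y$ with entries in $[0,1]$, at most $d/\alpha$ of which differ from $1$, such that the orthogonal projector $P$ onto $\operatorname{range}(YB)$ has $P_{ii}\le\alpha$ for all $i$.

LEMMA 4.1. *If $B$ has $d$ columns and more than $d/\alpha$ rows, then there are an index $j$ and a vector $\ell$ with*

$$B^T(e_j-\ell)=0,\qquad\|\ell\|^2\le\alpha,\qquad\|\ell\|_\infty\le\alpha .$$

*Proof.* Choose $j$ with $Y_{jj}=1$, and set $\ell=YPe_j$. Then $B^T(e_j-\ell)=(YB)^T(I-P)e_j=0$. Moreover, $\|\ell\|^2\le P_{jj}$ and $|\ell_i|\le|P_{ij}|\le\sqrt{P_{ii}P_{jj}}$. ∎

### 4.2. A resisting oracle.

A *weighted query* is a pair $(\Omega,r)$, where $\Omega$ is a positive diagonal matrix. An *answer* is a pair $(p,q)$ with $\Omega p+q=r$. The query is *$(m,\Theta)$-split* if there are disjoint index sets $\mathcal J_+$ and $\mathcal J_-$, each of size at least $m/2$, such that

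$$\Omega_{ii}\ge\Theta^2\,\Omega_{jj}\qquad\text{for all }i\in\mathcal J_+,\ j\in\mathcal J_- .$$

LEMMA 4.2. *Let $1\le\Theta\le n$ and $1\le T\le m\sqrt{\Theta/n}/500$. Any $T$ adaptively chosen $(m,\Theta)$-split queries can be answered so that the span $U$ of the vectors $p$ is orthogonal to the span $V$ of the vectors $q$, and so that there are vectors $x$ and $z$ with*

$$x\perp V,\qquad z\perp U,\qquad x,z\ge\tfrac12e,\qquad\|x\|^2,\|z\|^2\le n(1+2T/\Theta).$$

*Proof.* Let $\beta=\sqrt{2n/\Theta}$ and $\alpha=1/(8\beta)$. Then $\beta T<m/320$ and $\alpha<1/4$. Define $\Phi(x)=\|(e-x)_+\|^2$. After $t$ answers we maintain

$$U\perp V,\qquad x\perp V,\qquad z\perp U,\qquad x^Tz=n, \tag{4.2a}$$

$$x,z\ge\tfrac12e,\qquad\|x\|^2,\|z\|^2\le n+t\beta^2,\qquad\Phi(x),\Phi(z)\le2t\beta. \tag{4.2b}$$

These conditions hold for $t=0$ with $x=z=e$. Suppose that they hold for some $t<T$, and let $(\Omega,r)$ be the next query. Scaling $\Omega$ only scales $p$, so we may assume that $\Omega_{ii}\ge\Theta$ on $\mathcal J_+$ and $\Omega_{ii}\le1/\Theta$ on $\mathcal J_-$.

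*A provisional answer.* By positive definiteness, there is a unique $\widetilde p\in V^\perp$ with $(\Omega+zz^T/n)\widetilde p-r\in V$. Put $\eta=z^T\widetilde p$ and $\widetilde q=r-\Omega\widetilde p$. Then $\widetilde q\in V+(\eta/n)z$, and (4.2a) gives

$$\widetilde q\perp U,\qquad x^T\widetilde q=\eta,\qquad\widetilde p^{\,T}\widetilde q=\eta^2/n. \tag{4.3}$$

*Two corrections.* The space

$$\mathcal E=U+V+\operatorname{span}\{x,\ z,\ \widetilde p,\ (e-x)_+,\ (e-z)_+\}$$

contains $\widetilde q$ and has dimension at most $2t+5\le5T$. At most $16\Phi(x)<m/4$ indices have $x_i<3/4$. Hence the set $\{i\in\mathcal J_+\mid x_i\ge3/4\}$ has at least $m/4>10T/\alpha$ elements.

Apply Lemma 4.1 to the rows in this set of a basis matrix for $\mathcal E+\Omega^{-1}\mathcal E$. We obtain a vector $f$, supported on this set and equal to a positive multiple of some $e_j-\ell$, such that

$$f\perp\mathcal E,\qquad\Omega^{-1}f\perp\mathcal E,\qquad f^T\Omega^{-1}f=n/2 .$$

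In the same way we obtain a vector $g$ of this form, supported on $\{i\in\mathcal J_-\mid z_i\ge3/4\}$, such that

$$g\perp\mathcal E,\qquad\Omega g\perp\mathcal E,\qquad g^T\Omega g=n/2 .$$

The answer and the updated vectors are

$$p=\widetilde p+\frac\eta n(\Omega^{-1}f-g),\qquad q=\widetilde q-\frac\eta n(f-\Omega g),$$

$$x^+=x+\frac{n}{\|f\|^2}f,\qquad z^+=z+\frac{n}{\|g\|^2}g .$$

*Verification of* (4.2a). By construction, $\Omega p+q=r$, the vectors $p$ and $x^+$ are orthogonal to $V$, and $q$ and $z^+$ are orthogonal to $U$. The supports of $f$ and $g$ are disjoint, so $(x^+)^Tz^+=n$. By (4.3),

$$p^Tq=\frac{\eta^2}n-\frac{\eta^2}{n^2}\Big(\frac n2+\frac n2\Big)=0,\qquad q^Tx^+=\eta-\eta=0,\qquad p^Tz^+=\eta-\eta=0 .$$

*Verification of* (4.2b). Because $\|f\|^2\ge\Theta n/2$, we have $\|x^+-x\|\le\beta$. The norm bound follows from $f\perp x$. Next, $\|e_j-\ell\|\ge\frac12$, so $x^+-x=\tau(e_j-\ell)$ with $0<\tau\le2\beta$. Only components with $x_i\ge3/4$ change, and none decreases by more than $\tau\alpha\le1/4$. Thus $x^+\ge\frac12e$.

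Let $\bar x=(e-x)_+$. Because $f\perp\bar x$, we have $\bar x^T\ell=\bar x_j\le1/4$. Also $e-x^+\le\bar x+\tau\ell$, and so

$$\Phi(x^+)\le\|\bar x+\tau\ell\|^2\le\Phi(x)+\tau/2+\tau^2\alpha\le\Phi(x)+2\beta .$$

The argument for $z^+$ is the same, because $\|g\|^2\ge\Theta n/2$. ∎

### 4.3. Queries with few bands are split.

Choose $h\ge2$ disjoint blocks of $m$ indices, numbered $k=0,\dots,h-1$. Let $S$ be the diagonal matrix with entries $2^{k/2}$ on block $k$ and entries $1$ outside the blocks.

For a Hessian (4.1), write $w=Sp+S^{-1}q/\kappa$ with $Sp\in\mathcal L$ and $S^{-1}q\in\mathcal L^\perp$. Then $Hw=Sp+S^{-1}q$. After its rows are scaled, (1.1) becomes

$$\Omega p+q=r',\qquad\Omega_{ii}=S_{ii}^2\,\psi(D_i),\qquad\psi(\sigma):=\frac{1+\sigma}{1+\sigma/\kappa}, \tag{4.4}$$

where $\psi(\infty)=\kappa$ and $r'$ does not depend on $\mathcal L$. The function $\psi$ is increasing and satisfies $\psi(\gamma\sigma)\le\gamma\psi(\sigma)$ for $\gamma\ge1$. It therefore maps an interval band to an interval of no larger ratio. It maps $\{0,\infty\}$ to $\{1,\kappa\}$.

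LEMMA 4.3. *Suppose that $\Theta=1$, or that $\Theta>1$ and $\Gamma(2\Theta^2)^K<2^h\le\kappa$. Then every query permitted to a $(K,\Gamma)$-method yields an $(m,\Theta)$-split query* (4.4).

*Proof.* Let $\psi_k$ be a median of the numbers $\psi(D_i)$ on block $k$, chosen from among them. It is enough to find $k\ne k'$ with $2^k\psi_k\ge\Theta^22^{k'}\psi_{k'}$. We can then take the upper half of block $k$ for $\mathcal J_+$ and the lower half of block $k'$ for $\mathcal J_-$.

For $\Theta=1$, any two blocks serve in one of the two orders. Let $\Theta>1$, and suppose that no such pair exists. With $\sigma=\min_k2^k\psi_k$, we have $\psi_k/\Theta^2<2^{-k}\sigma\le\psi_k$ for all $k$. Hence the intervals $[\psi_k/(2\Theta^2),\psi_k]$ cover $\mathcal I=[2^{-h}\sigma,\sigma]$.

Measure length on the logarithmic scale, so that $\mathcal I$ has length $h$. The intervals that come from an interval band of ratio $\gamma$ cover a length of at most $\log(2\Theta^2\gamma)$. The band $\{0,\infty\}$ gives two intervals, which are translates of each other by $\log\kappa\ge h$. Together they therefore cover a length of at most $\log(2\Theta^2)$ within $\mathcal I$. Summing over the bands gives $2^h\le\Gamma(2\Theta^2)^K$, a contradiction. ∎

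### 4.4. Two indistinguishable problems.

Define

$$\nu(H)=\min\{w^THw\mid e^Tw=1,\ w\ge0\}. \tag{4.5}$$

For $c=-e$, minimizing $\varphi$ along rays shows that $\varphi(x^*)=-1/(2\nu(H))$.

THEOREM 4.4 (lower bound). *Let $\kappa\ge n\Gamma$, and suppose that $T:=\lfloor\sqrt{n\Lambda}/(10^6\log^2\kappa)\rfloor\ge1$. For every $(K,\Gamma)$-method there are matrices $H_1$ and $H_2$ of the form* (4.1) *that give the same answers to its first $T$ queries and satisfy $\nu(H_2)\ge4\nu(H_1)$.*

*Proof.* Let $L=\log\kappa$. Because $T\ge1$ and $\Lambda\le n$, we have $n\ge10^6L^2$. Set

$$m=\lfloor n/L\rfloor\ge\frac n{2L},\qquad\Theta=\max\Big\{1,\ \frac\Lambda{2500L^2}\Big\}.$$

Then

$$T\le\frac{\sqrt{n\Theta}}{1000L}\le\frac{m\sqrt{\Theta/n}}{500}. \tag{4.6}$$

If $\Theta=1$, take $h=2$. Otherwise, let $h$ be the least integer with $2^h>\Gamma(2\Theta^2)^K$. In that case $h\ge2$, and (1.2) gives

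$$2^{h-1}\le\Gamma\Theta(2\Theta)^{2K-1}\le\frac{\Gamma\Theta\Lambda^{2K-1}}{1250L^2}\le\frac{\kappa\Theta}{1250L^2n}. \tag{4.7}$$

In both cases $2^h\le\kappa$. Hence $hm\le n$, the blocks exist, and Lemma 4.3 applies.

Convert each query to the form (4.4) and answer it by Lemma 4.2, reporting $Sp+S^{-1}q/\kappa$ and $Sp+S^{-1}q$ as $w$ and $Hw$. These answers are correct for every subspace $\mathcal L$ with

$$SU\subseteq\mathcal L\subseteq(S^{-1}V)^\perp .$$

Two such subspaces are

$$\mathcal L_1=S\,(U+\operatorname{span}\{x\}),\qquad\mathcal L_2=\big(S^{-1}(V+\operatorname{span}\{z\})\big)^\perp .$$

Let $H_1$ and $H_2$ be the corresponding Hessians, and let $\sigma=2^{(h-1)/2}$ be the largest entry of $S$.

The positive vector $Sx$ lies in $\mathcal L_1$, and it satisfies $\|Sx\|\le\sigma\|x\|$ and $e^TSx\ge\sigma m/2$. The vector $S^{-1}z$ lies in $\mathcal L_2^\perp$, has norm at most $\|z\|$, and has entries at least $1/(2\sigma)$. Therefore

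$$\nu(H_1)\le\frac{4\|x\|^2}{m^2},\qquad\nu(H_2)\ge\frac\kappa{4\sigma^2\|z\|^2}.$$

The norm bounds of Lemma 4.2 and (4.6) now give

$$\frac{\nu(H_2)}{\nu(H_1)}\ge\frac\kappa{64\sigma^2L^2(1+2T/\Theta)^2}\ge\frac\kappa{64\sigma^2\big(L+\sqrt{n/\Theta}/500\big)^2}.$$

If $\Theta=1$, then $\sigma^2=2$ and the last parenthesis is at most $\sqrt n/250$. The ratio exceeds $4$ because $\kappa\ge n$. If $\Theta>1$, the parenthesis is at most $2L\sqrt{n/\Theta}$, and (4.7) shows that the ratio is at least $1250/256>4$. ∎

*Proof of the lower bound in Theorem* 1.3. There is nothing to prove if $T=0$. Otherwise, suppose that a method returns $\widehat x\ge0$ after at most $T-1$ queries. Append the product $H\widehat x$ as one more query, and apply Theorem 4.4. The objective values $\varphi_1(\widehat x)$ and $\varphi_2(\widehat x)$ for the two Hessians agree. Hence

$$\varphi_1(\widehat x)=\varphi_2(\widehat x)\ge-\frac1{2\nu(H_2)}\ge-\frac1{8\nu(H_1)}>\tfrac12\min_{x\ge0}\varphi_1(x),$$

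and the method fails on $H_1$. Thus $N\ge T$. ∎

COROLLARY 4.5. *Under the assumptions of Theorem* 4.4, *a $(K,\Gamma)$-method needs, in the worst case, at least $T-1$ queries to identify the optimal active set of* (BQP). *It needs at least $T$ queries to find a feasible point of* (4.5) *with objective value at most $2\nu(H)$.*

*Proof.* Once the optimal active set is known, one more query gives $x^*$. For the second claim, append the product at the output $\widehat w$ as above. Then $\widehat w^TH_1\widehat w=\widehat w^TH_2\widehat w\ge4\nu(H_1)$. ∎

Problem (4.5) has the general form studied in [6], with one equality constraint. Its KKT systems [6, (2.3)] each reduce to two queries with $D_i\in\{0,\infty\}$, and so do active-set solves with the augmented Lagrangian Hessian. The lower bound therefore applies to both computational kernels of QPFIL, whatever deterministic filter, linesearch, or penalty rule combines them, provided that the rule has no other access to $H$.

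## 5. Discussion and conclusions.

Friedlander and Leyffer close their paper by asking how useful the second-order step is. For deterministic methods in our model and $\kappa\ge n$, its worst-case value is small. No combination of products and active-set solves beats the better of accelerated gradient projection and reading all $n$ columns of $H$ by more than logarithmic factors.

The spread of the barrier diagonal is thus partly necessary. With one band, the interior-point count requires a diagonal with condition number about $\kappa/n$. That condition number also suffices at every accuracy, so the unbounded growth that occurs as the barrier parameter tends to zero can be avoided. A few well-separated values recover much of the benefit, since $K$ values reduce the exponent of $\kappa/n$ from $1/2$ to $1/(4K-2)$.

These results have several limits. The lower bound does not cover randomized methods or methods that read the entries of $H$ at no cost, and we have not shown that the hard problems are strictly complementary. We count queries and say nothing about how hard each system is to precondition. The algorithm of section 2 is analyzed in exact arithmetic and has not been tested numerically.

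Two questions remain. The first is the correct power of $\log\kappa$ in Theorem 1.3. The second is how to extend the upper bound to general constraints $Ax=b$, where the conditioning of $A$ would presumably enter along with $\kappa$.
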